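# Asymptotically Exact Battery–Regret Trade-offs for Online Convex Optimization with Energy Harvesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online convex optimization over $T$ slots and $n$ subsystems when decisions are powered by a finite battery. Energy arrivals are bounded and i.i.d., with fixed mean $\mu$ below the peak power and fixed variance $\sigma^2>0$. Losses are convex and 1-Lipschitz in the $\ell_1$ norm. An algorithm of Asgari and Neely has regret $O(\sqrt{T\log n})$ with a battery of capacity $O(\sqrt T)$. We show that, as $n\to\infty$ and $T/\log n\to\infty$, capacity of order $\sqrt{T/\log n}$ is necessary and sufficient for this regret.

For capacity $\beta(\sigma^2/\mu)\sqrt{T/(2\log n)}$ with fixed $\beta>0$, we find the minimax regret with its exact constant in three settings. Its relative excess over the regret with a steady supply behaves differently in each.

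- Against an adaptive adversary, the excess decays like $\pi^2/(8\beta^2)$ as $\beta$ grows.
- Against an oblivious adversary with $\log T=o(\log n)$, it decays like $e^{-(4/3+o(1))\beta}$.
- Against an oblivious adversary with $n\log T=o(\sqrt T)$, it is zero if and only if $\beta\ge2$.

The lower bounds hold for all controllers. The upper bounds can be approached without knowing the arrival distribution.

**Key words:** Online learning; lower bounds; mirror descent; energy harvesting

## 1 INTRODUCTION

Consider a device that harvests a random amount of energy $E_t$ on each slot $t\in\{1,\dots,T\}$ and divides its spending among $n$ subsystems. Its decision $X_t\ge0$ has amplitude $A_t=\sum_iX_t(i)$, and its battery obeys

$$A_t\le B_{t-1}+E_t,\qquad B_t=\min\{B_{t-1}+E_t-A_t,\;B_{max}\},\qquad B_0=0.\tag{1}$$

A convex loss $L_t$ is revealed after each decision. The device is compared with the best fixed allocation that spends at most the mean arrival $\mu$ per slot. Regret has two sources:

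- The device must learn the best allocation. With a steady supply $E_t\equiv\mu$, the minimax regret is asymptotic to $R_0=\mu\sqrt{2T\log n}$ [8].
- The battery occasionally fills or empties. This forces the amplitude away from $\mu$ by an average amount of order $\sigma^2/B_{max}$.

This paper determines how the two costs combine. They are comparable when

$$B_{max}=(\beta+o(1))\,\frac{\sigma^2}{\mu}\sqrt{\frac{T}{2\log n}},\qquad 0<\beta<\infty.\tag{2}$$

The answer involves three functions:

$$\Phi_1(\beta)=\min_{0<\varphi<\pi/2}\left\{\frac{\beta^2}{2\varphi\tan\varphi}+\frac{\varphi}{\sin2\varphi}\right\},\tag{3}$$

$$\Phi_2(\beta)=\min_{u,v>0}\ \frac{\frac{\beta^2}{u+v}+\frac{u+v}{2}(1+\tanh^2v)}{\tanh u+\tanh v},\tag{4}$$

$$\Phi_3(\beta)=\max_{0\le c\le1}\left\{\beta\sqrt{1-c}+\frac{c}{1+c}\right\}.\tag{5}$$

Under the assumptions of Section 2.1, the ratio of the minimax regret to $R_0$ has the following limits. Numerical values are rounded.

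| Adversary and dimension | Limit | $\beta=1$ | $\beta=2$ | Large $\beta$ |
|---|---|---|---|---|
| Adaptive | $\Phi_1/\beta$ | 1.36 | 1.14 | $1+(\pi^2/8+o(1))/\beta^2$ |
| Oblivious, $\log T=o(\log n)$ | $\Phi_2/\beta$ | 1.24 | 1.06 | $1+e^{-(4/3+o(1))\beta}$ |
| Oblivious, $n\log T=o(\sqrt T)$ | $\Phi_3/\beta$ | 1.07 | 1 | exactly 1 |

With a steady supply, all three limits equal 1. The dependence on the adversary and on the dimension regime is created by the battery.

### 1.1 Why the dimension matters: An example

A controller protects its battery by making small changes to its amplitude. An adaptive adversary sees the battery and can reward spending just when the controller is saving. An oblivious adversary cannot do this, but it can place a corner of the loss function near the controller's decision.

For example, it can split the subsystems at random into groups and penalize the deviation of each group's total from a target. This hurts the controller. It creates regret only if some fixed allocation meets the targets on nearly all slots. Such an allocation exists in high dimension (Section 6.3). In low dimension, a second Bregman divergence lets the controller exploit such corners (Section 5.3).

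### 1.2 Related work

The model and the amplitude–direction decomposition are from [2], which is the closest work. It improves the dependence on dimension in [16], and both works use capacity $O(\sqrt T)$ for square-root regret. The work [2] notes that the order $\sqrt T$ of the regret is optimal, but gives no lower bound on the battery.

The recent works [1, 3] prove minimax bounds for storage control with adversarial arrivals. They compare against classes of policies, and their bounds are governed by a retention coefficient rather than a capacity. Trade-offs between utility and capacity without adversarial losses are studied in [11, 15].

Several tools used here are established:

- Drift control of a Brownian motion in an interval is treated in [4]. The tangent drift appears in [13] as the optimal way to follow a Wiener process under quadratic cost.
- Our first direction rule is implicit mirror descent [12].
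- Our second rule adds two regularizers, as is done for bandits in [6]. Its analysis uses the small-loss inequality for exponential weights [8].
- Our lower bounds build on the random-sign construction for experts [8], the fractional-moment method for product martingales [5], and virtual queues [14].

We are not aware of earlier work that obtains any of the curves (3)–(5).

### 1.3 Our contributions

We prove the three limits in the table by constructing matching adversaries and controllers (Theorem 7.1). It follows that the regret order in [2] cannot be improved, while its battery can be reduced by a factor of order $\sqrt{\log n}$ and no more (Corollary 7.2).

For an oblivious adversary in dimensions between the two stated ranges, we prove only that the constant lies between $\Phi_3/\beta$ and $\Phi_2/\beta$.

## 2 PROBLEM FORMULATION

Decisions lie in $\mathcal X=\{x\in\mathbb R^n:x\ge0,\ \sum_ix(i)\le A_{max}\}$. On slot $t$ the controller sees $E_t$, chooses a possibly random $X_t\in\mathcal X$ satisfying (1), and then sees the function $L_t$. Let $\mathcal F_t$ be the history through slot $t$. The arrival $E_t$ is independent of $\mathcal F_{t-1}$. There are two types of adversary:

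- An *adaptive* adversary chooses $L_t$ using $\mathcal F_{t-1}$ and private randomness. This type is allowed in [2].
- An *oblivious* adversary chooses the whole loss sequence independently of the arrivals and of the controller's randomness.

Define

$$Regret(T)=\mathbb E\left[\sum_{t=1}^TL_t(X_t)-\min_{x\ge0,\ \|x\|_1\le\mu}\ \sum_{t=1}^TL_t(x)\right].$$

Let $R^{ad}$ and $R^{ob}$ denote the infimum over controllers of the supremum of this quantity over adversaries of each type. Controllers in this infimum may know the arrival distribution.

### 2.1 Assumptions

The arrivals are i.i.d. with a fixed distribution on $[0,E_{max}]$, with mean $\mu<A_{max}$ and variance $\sigma^2>0$. Each $L_t$ is convex and 1-Lipschitz in $\|\cdot\|_1$. This is the model of [2] with $A_{min}=0$ and $G=1$. A general $G$ multiplies all regrets by $G$.

We extend $L_t$ to $\mathbb R^n$ by $\min_{x'\in\mathcal X}\{L_t(x')+\|x-x'\|_1\}$. This preserves convexity and the Lipschitz constant.

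All limits are along a sequence with $n\to\infty$, $T/\log n\to\infty$, and $B_{max}$ as in (2). Define

$$h=\sigma^2/B_{max},\qquad y_t=B_t/B_{max}\in[0,1].$$

Then $h\to0$, and

$$R_0=(\beta+o(1))Th,\qquad \beta^2Th^2=(2+o(1))\mu^2\log n,\qquad \sqrt T+1/h=o(Th).\tag{6}$$

Error terms may depend on fixed parameters, but they are uniform over controllers and adversaries. The constant in a term $O(\epsilon)$ does not depend on $\epsilon$.

## 3 ALGORITHM

### 3.1 Amplitude and direction components

Add a coordinate $0$ on which the losses do not depend, and let $\mathcal P$ be the probability simplex on $\{0,\dots,n\}$. Every comparator has the form $\mu P^*$ with $P^*\in\mathcal P$.

The algorithm chooses $X_t=A_tP_t$ with $P_t\in\mathcal P$ and runs (1) as though the energy on coordinate $0$ were spent. By induction, the physical battery is at least this virtual battery, so the decisions are feasible. In the analysis of the algorithm, $B_t$ denotes the virtual battery.

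### 3.2 Algorithm specification

A *design* consists of a smooth function $d:[0,1]\to\mathbb R$, a number $k>0$, and one of two direction rules. The algorithm uses any values

$$\tilde h=(1+o(1))h,\qquad \eta=(1+o(1))kh/\mu^2.\tag{7}$$

Let $\hat\mu_t$ be the average of the first $\lfloor t/2\rfloor$ arrivals, with $\hat\mu_1=0$. Define $\ell_t(P)=L_t(\hat\mu_tP)$, and let $D$ denote Kullback–Leibler divergence.

**Algorithm 1.** On slot $t$, project $\hat\mu_t-\tilde h\,d(y_{t-1})$ onto $[0,A_{max}]$ to obtain a request $\tilde A_t$. Put $A_t=\min\{\tilde A_t,B_{t-1}+E_t\}$ and play $A_tP_t$. Then update the direction by the chosen rule.

- **Rule I.** Start with $P_1$ uniform, and put
$$P_{t+1}=\arg\min_{P\in\mathcal P}\ \{\ell_t(P)+D(P,P_t)/\eta\}.$$

- **Rule II.** Let $\mathcal N$ be the set of points of $\mathcal P$ whose coordinates are multiples of $1/T$. For a distribution $\pi$ on $\mathcal N$, let $\bar\pi\in\mathcal P$ be its mean. Start with $\pi_1$ uniform, use $P_t=\bar\pi_t$, and put
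$$\pi_{t+1}=\arg\min_\pi\ \{\langle\pi,\ell_t\rangle+D(\bar\pi,\bar\pi_t)/\eta+D(\pi,\pi_t)/\eta'\},$$
where $\eta'=(n\log T/\sqrt T)^{1/2}$.

Rule II establishes achievability and is not computationally efficient.

Define the shortfall $U_t=\tilde A_t-A_t\ge0$. For small $h$ we have $\mu-hd(y)\in[0,A_{max}]$, and so

$$|A_t-(\mu-hd(y_{t-1})-U_t)|\le e_t,\qquad e_t=|\hat\mu_t-\mu|+|\tilde h-h|\max|d|.\tag{8}$$

Since $\mathbb E|\hat\mu_t-\mu|=O(t^{-1/2})$, we have $\sum_t\mathbb Ee_t=o(Th)$.

### 3.3 Bregman divergence

Two standard facts are needed. The first is the pushback inequality ([9]; Lemma 3.1 of [2]). Let $f$ be convex and let $\mathcal D$ be a Bregman divergence. Suppose $\hat x$ minimizes $f+\mathcal D(\cdot,x')$ over a convex set, and $\hat x,x'$ are interior to the domain of the generating function. Then every $z$ in the set satisfies

$$f(\hat x)+\mathcal D(\hat x,x')\le f(z)+\mathcal D(z,x')-\mathcal D(z,\hat x).\tag{9}$$

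Both rules have this form. Their minimizers have positive entries because entropy has infinite slope at zero.

The second is the Gibbs variational inequality. For distributions $\pi,\pi'$ on a finite set, a function $Q$, and $\eta>0$,

$$\langle\pi',Q\rangle+D(\pi',\pi)/\eta\ \ge\ -\eta^{-1}\log\langle\pi,e^{-\eta Q}\rangle.\tag{10}$$

## 4 BATTERY ANALYSIS

### 4.1 Arbitrary controllers

Let $V_t=(B_{t-1}+E_t-A_t-B_{max})_+$ be the overflow, and let $\Delta=\sum_t\mathbb E|A_t-\mu|$. Since $0\le B_T=\sum_t(E_t-A_t-V_t)$,

$$0\le\sum_t\mathbb EV_t\le\sum_t\mathbb E[\mu-A_t]\le\Delta.\tag{11}$$

**Lemma 4.1.** *Let $f\in C^3[0,1]$ and $m=f'$, with $m(1)=0$. For every controller,*

$$\begin{aligned}&\frac{\sigma^2}{h}\mathbb E[f(y_t)-f(y_{t-1})\mid\mathcal F_{t-1}]\\&\quad=\mathbb E\Big[m(y_{t-1})(\mu-A_t)+\tfrac h2m'(y_{t-1})+O\big(h(h+|A_t-\mu|+V_t)\big)\,\Big|\,\mathcal F_{t-1}\Big].\end{aligned}\tag{12}$$

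*Consequently,*

$$\sum_t\mathbb E\left[m(y_{t-1})(\mu-A_t)+\tfrac h2m'(y_{t-1})\right]=o(Th)+O(h\Delta).\tag{13}$$

*Equation (13) also holds if $m$ depends smoothly on an $\mathcal F_{t-1}$-measurable parameter $z_t$ in a fixed compact interval, provided $|z_{t+1}-z_t|=O(h/\sqrt T)$.*

*Proof.* Extend $f$ to a $C^3$ function on $[0,2]$. Put $\tilde y=y_{t-1}+h(E_t-A_t)/\sigma^2$, so that $y_t=\min\{\tilde y,1\}$. Since $f'(1)=0$ and $V_t$ is bounded, $f(\tilde y)-f(y_t)=O(h^2V_t)$.

Expand $f(\tilde y)$ to second order about $y_{t-1}$ and use $(E_t-A_t)^2=(E_t-\mu)^2+O(|A_t-\mu|)$. This proves (12).

The expectations of the left sides sum to $O(1/h)$, so (6) and (11) give (13). A moving parameter adds $O(h^{-1}\sum_t|z_{t+1}-z_t|)=O(\sqrt T)$ to the telescoping sum. □

### 4.2 The battery under Algorithm 1

Let $p$ be the probability density on $[0,1]$ with $p'=2dp$. Define

$$\mathcal Gf=\tfrac12f''+df'=(pf')'/(2p).$$

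**Lemma 4.2.** *If $f\in C^3[0,1]$ and $f'(1)=0$, then*

$$\frac{\sigma^2}{h}\mathbb E[f(y_t)-f(y_{t-1})\mid\mathcal F_{t-1}]=h\mathcal Gf(y_{t-1})+f'(0)\mathbb E[U_t\mid\mathcal F_{t-1}]+\rho_t,\tag{14}$$

*where $\sum_t\mathbb E|\rho_t|=o(Th)$. If also $f'(0)=1$, then*

$$\sum_t\mathbb EU_t=-h\sum_t\mathbb E\,\mathcal Gf(y_{t-1})+o(Th).\tag{15}$$

*Proof.* A shortfall requires $B_{t-1}\le A_{max}$. Hence $f'(y_{t-1})U_t=(f'(0)+O(h))U_t$. Substituting (8) into (12) gives (14) with

$$\mathbb E|\rho_t|=O\big(\mathbb E[e_t+h^2+hU_t+hV_t]\big).$$

By (8) and (11), $\sum_t\mathbb EV_t\le\sum_t\mathbb EU_t+O(Th)$. Summing (14) with $f'(y)=1-y$ therefore gives $(1-O(h))\sum_t\mathbb EU_t\le O(Th)$. This proves the bound on $\rho_t$ for every $f$. Summing (14) once more gives (15). □

Let $\mathcal H_t$ be generated by the first $\lfloor t/2\rfloor$ arrivals, and define

$$\chi_t=\sup_{g\ \text{1-Lipschitz}}\left|\mathbb E[g(y_{t-1})\mid\mathcal H_t]-\int_0^1gp\right|.$$

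**Lemma 4.3.** *We have $\sum_t\mathbb E\chi_t=o(T)$ and $\sum_t\mathbb EU_t=(p(0)/2+o(1))Th$.*

*Proof.* The operator $\mathcal G$ with boundary conditions $f'(0)=f'(1)=0$ is a regular Sturm–Liouville operator. Its eigenfunctions are smooth and span a dense subspace of $C[0,1]$ [10, Chapter 7]. Integration by parts shows that a nonconstant eigenfunction satisfies $\mathcal Gf=-\nu f$ with $\nu>0$, and $\int fp=0$.

Put $\delta=\nu h^2/\sigma^2$. For such an eigenfunction, iterating (14) gives

$$\mathbb E\big|\mathbb E[f(y_{t-1})\mid\mathcal H_t]\big|\le(1-\delta)^{t-1-\lfloor t/2\rfloor}\max|f|+\frac h{\sigma^2}\sum_{j<t}(1-\delta)^{t-1-j}\mathbb E|\rho_j|.$$

The sum over $t$ is $O(1/\delta)+(h/\delta)\,o(Th)=o(T)$.

The 1-Lipschitz functions with $g(0)=0$ form a compact subset of $C[0,1]$. For any $\epsilon>0$, this set is covered by finitely many $\epsilon$-balls centered at finite combinations of eigenfunctions. Thus $\sum_t\mathbb E\chi_t\le2\epsilon T+o(T)$, which proves the first claim.

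For the second, use (15) with $f'(y)=1-y$, for which $\int(\mathcal Gf)p=-p(0)/2$. □

## 5 REGRET ANALYSIS

First consider Rule I. Its optimality condition gives $P_{t+1}(i)\propto P_t(i)e^{-\eta\hat\mu_tg(i)}$ for a subgradient $g$ with $\|g\|_\infty\le1$. We can therefore write

$$\mu P_{t+1}(i)=P_t(i)(\mu+h\zeta_t(i)),\qquad \zeta_t(i)=O(1),\qquad\sum_iP_t(i)\zeta_t(i)=0.$$

Taylor expansion gives

$$D(P_{t+1},P_t)/\eta=\frac h{2k}\sum_iP_t(i)\zeta_t(i)^2+o(h).$$

The Lipschitz assumption and (8) give

$$L_t(X_t)-\ell_t(P_{t+1})\le h\sum_iP_t(i)|d(y_{t-1})+\zeta_t(i)|+U_t+2e_t.$$

Summing (9) shows that, on every sample path and for every $P^*$,

$$\sum_t\big[\ell_t(P_{t+1})+D(P_{t+1},P_t)/\eta\big]\le\sum_t\ell_t(P^*)+\frac{\log(n+1)}\eta.$$

Here $\ell_t(P^*)\le L_t(\mu P^*)+e_t$, and the last term is $(\beta^2/(2k)+o(1))Th$ by (6). Combining these bounds,

$$Regret(T)\le\frac{\beta^2}{2k}Th+\sum_t\mathbb E[U_t+h\Gamma_t(y_{t-1})]+o(Th),\tag{16}$$

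where

$$\Gamma_t(y)=\sum_iP_t(i)\left(|d(y)+\zeta_t(i)|-\frac{\zeta_t(i)^2}{2k}\right).$$

### 5.1 Part 1: Adaptive adversary

**Proposition 5.1.** $R^{ad}\le(\Phi_1(\beta)+o(1))Th$.

*Proof.* Fix $\varphi\in(0,\pi/2)$. Use Rule I with

$$d(y)=\varphi\tan(\varphi(1-y)),\qquad k=\varphi\tan\varphi.$$

Since $|x|\le k/2+x^2/(2k)$ and $\zeta_t$ has mean zero under $P_t$,

$$\Gamma_t(y)\le k/2+d(y)^2/(2k).$$

Apply (15) with $f'=d/k$. The identity $d'=-\varphi^2-d^2$ gives $-\mathcal Gf=(\varphi^2-d^2)/(2k)$. The terms in $d^2$ cancel in (16), leaving

$$\frac{Regret(T)}{Th}\le\frac{\beta^2}{2k}+\frac k2+\frac{\varphi^2}{2k}+o(1).$$

Finally, $k/2+\varphi^2/(2k)=\varphi/\sin2\varphi$. Minimize over $\varphi$. □

### 5.2 Part 2: Oblivious adversary

Against an oblivious adversary we may condition on the loss sequence. The directions $P_t,P_{t+1}$ and the function $\ell_t$ are then $\mathcal H_t$-measurable. This is why $\hat\mu_t$ uses only the older half of the arrivals.

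**Proposition 5.2.** $R^{ob}\le(\Phi_2(\beta)+o(1))Th$.

*Proof.* Fix $u,v>0$, and write $r=u+v$, $s=\tanh u$, $\tau=\tanh v$. Use Rule I with

$$d(y)=r\tanh(u-ry),\qquad k=r(s+\tau)/2.$$

Then $p=-d'/(2k)$. Under this density, $d(y)$ is uniform on $[-r\tau,rs]$, an interval of length $2k$.

It follows that $\psi(z)=\int|d(y)+z|\,p(y)\,dy$ has a $(1/k)$-Lipschitz derivative. Hence $\psi(z)\le\psi(0)+\psi'(0)z+z^2/(2k)$, and so

$$\int\Gamma_tp\le\psi(0)=\frac{r^2(s^2+\tau^2)}{4k}.$$

The function $\Gamma_t$ is $\mathcal H_t$-measurable, with Lipschitz constant at most $\max|d'|$. Also $p(0)/2=r^2(1-s^2)/(4k)$. Lemma 4.3 and (16) now give

$$\frac{Regret(T)}{Th}\le\frac{\beta^2}{2k}+\frac{r^2(1+\tau^2)}{4k}+o(1).$$

This is the expression minimized in (4). □

### 5.3 Part 3: Oblivious adversary in low dimension

**Proposition 5.3.** *If $n\log T=o(\sqrt T)$, then $R^{ob}\le(\Phi_3(\beta)+o(1))Th$.*

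*Proof.* Fix $0\le c<a<1$ and $\epsilon>0$, and define

$$k=\frac1{2a(1-a+c)},\qquad\gamma=2k(1-a)(a-c)\in(0,1].$$

Choose a smooth, positive, unimodal density $p$ for which $p(0)$, $\max p$, and $p(1)$ are within $\epsilon$ of $0$, $1$, and $\gamma$, respectively. Such a density can be taken constant outside two short intervals at the endpoints. Use Rule II with $d=p'/(2p)$, and put $\Lambda=1+\max|d|$. The positive and negative parts of $d$ satisfy

$$\int d_+p=\tfrac12+O(\epsilon),\qquad\int d_-p=\tfrac\gamma2+O(\epsilon).$$

*Step 1: Pushback.* We have $|\mathcal N|\le(T+1)^n$, and every point of $\mathcal P$ is within $\ell_1$ distance $(n+1)/T$ of $\mathcal N$. The assumption on $n$ gives $\eta'\to0$ and $n+\log|\mathcal N|/\eta'=o(\sqrt T)$. By symmetry, $P_1$ is uniform. Summing (9) against a point mass therefore gives

$$Regret(T)\le\frac{\beta^2}{2k}Th+\sum_t\mathbb E[L_t(X_t)-H_t]+o(Th),\tag{17}$$

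where $H_t=\langle\pi_{t+1},\ell_t\rangle+D(P_{t+1},P_t)/\eta+D(\pi_{t+1},\pi_t)/\eta'$.

*Step 2: The cost of changing the amplitude.* Let $g_\pm$ be subgradients of $L_t$ at $(\hat\mu_t\mp h\Lambda)P_t$, chosen $\mathcal H_t$-measurably. Put $m_\pm=-g_\pm^\top P_t$. By convexity along the line through $P_t$, for $|x|\le\Lambda$,

$$L_t((\hat\mu_t-hx)P_t)\le\ell_t(P_t)+h(m_+x_+-m_-x_-).$$

Take $x=d(y_{t-1})$ and apply (8) and Lemma 4.3. This yields

$$\sum_t\mathbb E[L_t(X_t)-\ell_t(P_t)]\le\frac h2\sum_t\mathbb E[m_+-\gamma m_-]+(O(\epsilon)+o(1))Th.\tag{18}$$

*Step 3: The cost of learning.* Put $g=ag_++(1-a)g_-$, and define

$$Q(P)=\ell_t(P)-\ell_t(P_t)-\hat\mu_tg^\top(P-P_t)+2\Lambda h.$$

Both subgradients were taken within distance $\Lambda h$ of $\hat\mu_tP_t$, so $Q\ge0$. Also $Q$ is convex and is bounded on $\mathcal P$ by a constant $C$. Thus

$$\langle\pi_{t+1},Q\rangle+\frac{D(\pi_{t+1},\pi_t)}{\eta'}\overset{(a)}\ge(1-C\eta')\langle\pi_t,Q\rangle\overset{(b)}\ge(1-C\eta')\,2\Lambda h,$$

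where (a) uses (10), $-\log x\ge1-x$, and $e^{-x}\le1-x+x^2$ for $x\ge0$; (b) is Jensen's inequality. The term $2\Lambda h$ appears on both sides and cancels. Hence

$$\begin{aligned}H_t-\ell_t(P_t)&\ge\hat\mu_tg^\top(P_{t+1}-P_t)+D(P_{t+1},P_t)/\eta-o(h)\\&\ge-\tfrac{kh}2\operatorname{Var}_{P_t}(g)-O(he_t)-o(h),\end{aligned}\tag{19}$$

where the second line uses (10) and a second-order expansion in $\eta$.

*Step 4: Adding the costs.* For $x,x'\in[-1,1]$,

$$(ax+(1-a)x')^2+2a(1-a)(x-x')\le1.$$

Indeed, the left side is convex and the inequality holds at the four corners. Apply this to $x=-g_+(i)$ and $x'=-g_-(i)$. With $\bar m=am_++(1-a)m_-$, we obtain

$$\operatorname{Var}_{P_t}(g)\le1-2a(1-a)(m_+-m_-)-\bar m^2.$$

The definitions of $k$ and $\gamma$ give

$$\tfrac12(m_+-\gamma m_-)=ka(1-a)(m_+-m_-)+kc\bar m.$$

Therefore

$$\tfrac12(m_+-\gamma m_-)+\tfrac k2\operatorname{Var}_{P_t}(g)\le\tfrac k2(1+2c\bar m-\bar m^2)\le\tfrac k2(1+c^2).$$

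Combining (17)–(19),

$$\frac{Regret(T)}{Th}\le\frac{\beta^2}{2k}+\frac k2(1+c^2)+O(\epsilon)+o(1).\tag{20}$$

*Case 1:* If $\beta\ge2$, take $c=0$ and $a(1-a)=1/(2\beta)$. Then $k=\beta$, and the main term of (20) is $\beta\le\Phi_3(\beta)$.

*Case 2:* If $\beta<2$, choose $c\in(0,1)$ with $\beta=2\sqrt{1-c}/(1+c)^2$, and take $a=(1+c)/2$. Then $k=2/(1+c)^2$ and $\beta=k\sqrt{1-c}$. The main term is

$$k(1-c)+\tfrac k2c(1+c)=\beta\sqrt{1-c}+\frac c{1+c}\le\Phi_3(\beta).$$

Let $\epsilon\to0$. □

### 5.4 Choosing the parameters without knowing the distribution

Each design above has a guarantee of the form $\beta^2/(2k)+\lambda$ that is valid for every $\beta$. Neither the design nor the pair $(k,\lambda)$ depends on the arrival distribution. In each part, the infimum of these guarantees is concave in $\beta^2$, hence continuous. It is also the infimum over a countable list of designs, since the pairs $(k,\lambda)$ have a countable dense subset.

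A controller can spend nothing for $\lceil\sqrt T\rceil$ slots and estimate $\mu$ and $\sigma^2$. This costs $O(\sqrt T)=o(Th)$. By Hoeffding's inequality, the estimates have error $O(T^{-1/8})$ except with probability $e^{-\Omega(T^{1/4})}$. The exceptional event contributes $o(1)$ to the regret.

The controller then selects the first listed design that is within $\epsilon$ of the infimum at the estimated $\beta$. It runs Algorithm 1 on the remaining slots from an empty virtual battery. Outside the exceptional event, (7) holds. By continuity, for large $T$ only finitely many designs can be selected, and each is within $\epsilon+o(1)$ of the infimum at the true $\beta$.

Thus each upper bound is attained within $(\epsilon+o(1))Th$ without knowledge of the distribution.

## 6 LOWER BOUNDS

Throughout this section the controller is arbitrary and $B_t$ is its physical battery.

### 6.1 Constructing a good comparator

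We use Burkholder's inequality [7]. For $q>1$ and a martingale $M$ that starts at zero, $\mathbb E|M_t|^q$ and $\mathbb E(\sum_{j\le t}(M_j-M_{j-1})^2)^{q/2}$ agree up to factors depending only on $q$.

**Lemma 6.1.** *Let $\xi_t(i)=O(h)$ be adapted random variables that, given the past, are independent over $i\in\{1,\dots,n\}$ and have mean zero. Suppose that for some constant $\theta<1$ and every $i$, their conditional variances sum to at most $(2\theta+o(1))\log n$ on every path. Put*

$$Z_t(i)=\prod_{j\le t}(1+\xi_j(i)),\qquad\bar Z_t=\frac1n\sum_iZ_t(i).$$

*Then there are $q>1$ and $\kappa>0$ with $\|\bar Z_t-1\|_{L^q}=O(n^{-\kappa})$ uniformly in $t\le T$. This remains true if the factors on one slot are replaced by conditionally independent, bounded, nonnegative factors of mean one.*

*Proof.* Choose $q\in(1,2]$ with $q\theta<1$. The increments $Z_j(i)-Z_{j-1}(i)$, ordered first by $j$ and then by $i$, are martingale differences. Apply Burkholder's inequality to their sum, then subadditivity of $x^{q/2}$, and then Burkholder's inequality to each $Z(i)$. This gives

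$$\mathbb E|\bar Z_t-1|^q\le C_qn^{1-q}\max_i\mathbb EZ_t(i)^q.$$

If $\xi=O(h)$ has mean zero and variance $w$, then

$$\mathbb E(1+\xi)^q\le\exp\big((1+O(h))q(q-1)w/2\big).$$

Dividing $Z_t(i)^q$ by the product of these conditional bounds produces a supermartingale. Therefore $\mathbb EZ_t(i)^q\le n^{q(q-1)\theta+o(1)}$, and

$$\mathbb E|\bar Z_t-1|^q\le n^{-(q-1)(1-q\theta)+o(1)}.$$

One exceptional slot changes this estimate by a constant factor. □

**Lemma 6.2.** *Given the past, let $S_t(1),\dots,S_t(n)\in\{-1,1\}$ be independent with common mean $m_t$. Put $M(i)=\sum_t(S_t(i)-m_t)$. Let $k_t\ge0$ be bounded and determined by the past. Suppose that $\sum_tk_t^2(1-m_t^2)\le(\theta+o(1))\beta^2T$ on every path, where $\theta<1$. Then*

$$\mu\,\mathbb E\max_iM(i)\ge h\sum_t\mathbb E[k_t(1-m_t^2)]-o(Th).$$

*Proof.* By (6), Lemma 6.1 applies to $\xi_t(i)=hk_t(S_t(i)-m_t)/\mu$. Orthogonality of martingale increments gives

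$$\mathbb E\big[\bar Z_T\max_iM(i)\big]\ge\frac1n\sum_i\mathbb E[Z_T(i)M(i)]=\frac h\mu\sum_t\mathbb E[\bar Z_{t-1}k_t(1-m_t^2)].$$

Replacing $\bar Z_{t-1}$ by 1 changes the right side by $o(Th)$.

Azuma's inequality and a union bound show that every fixed moment norm of $\max_i|M(i)|$ is $O(\sqrt{T\log n})=O(Th)$. By Hölder's inequality, replacing $\bar Z_T$ by 1 changes the left side by $o(Th)$ as well. □

### 6.2 Adaptive adversary

The adversary biases its signs according to the battery level. A larger bias punishes saving, but it reduces the variance from which the best comparator gains. A virtual queue balances the two effects.

**Proposition 6.3.** $R^{ad}\ge(\Phi_1(\beta)-o(1))Th$.

*Proof.* For $k>0$, let $\varphi\in(0,\pi/2)$ solve $\varphi\tan\varphi=k$. Define $m_k(y)=\varphi\tan(\varphi(1-y))/k\in[0,1]$. This function is smooth in $(k,y)$ and vanishes at $y=1$. By (3),

$$-\tfrac12m_k'+\tfrac k2(1-m_k^2)=\frac{\varphi}{\sin2\varphi}\ge\Phi_1(\beta)-\frac{\beta^2}{2k}.\tag{21}$$

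Fix $\epsilon\in(0,1/2)$, and put $\alpha=h/\sqrt T$ and $z_1=\epsilon$. On slot $t$ define

$$k_t=1/z_t,\qquad m_t=m_{k_t}(y_{t-1}),\qquad b_t=k_t^2(1-m_t^2),$$

$$\tilde b_t=b_t-(1-\epsilon)\beta^2,\qquad z_{t+1}=\max\{z_t+\alpha\tilde b_t,\ \epsilon\}.$$

Draw independent signs $S_t(i)$ of mean $m_t$, and use the loss

$$L_t(x)=-(1-\epsilon)S_t^\top x+\epsilon\Big|\sum_ix(i)-\mu\Big|.$$

If $z_t\ge2/\beta$, then $\tilde b_t<0$. Hence $\epsilon\le z_t\le1+2/\beta$ for large $T$. Since $\alpha T\to\infty$,

$$\sum_t\tilde b_t\le(z_{T+1}-z_1)/\alpha=o(T).$$

So Lemma 6.2 applies with $\theta=1-\epsilon$.

Summing $(z_{t+1}-\epsilon)^2\le(z_t-\epsilon+\alpha\tilde b_t)^2$ gives $\sum_t(z_t-\epsilon)\tilde b_t\ge-O(\alpha T)=-o(T)$. Also $\tilde b_t\ge-\beta^2$, and

$$z_t(b_t-\beta^2)=(z_t-\epsilon)\tilde b_t+\epsilon\tilde b_t-\epsilon\beta^2z_t.$$

It follows that

$$\sum_tz_t(b_t-\beta^2)\ge-(O(\epsilon)+o(1))T.\tag{22}$$

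Given $\mathcal F_{t-1}$, the signs are independent of $X_t$. Comparing with the best allocation of $\mu$ to a single subsystem,

$$\begin{aligned}Regret(T)&\ge(1-\epsilon)\Big(\sum_t\mathbb E[m_t(\mu-A_t)]+\mu\,\mathbb E\max_iM(i)\Big)+\epsilon\Delta\\
&\overset{(a)}\ge(1-\epsilon)h\sum_t\mathbb E\big[-\tfrac12m'_{k_t}(y_{t-1})+k_t(1-m_t^2)\big]+(\epsilon-O(h))\Delta-o(Th)\\
&\overset{(b)}\ge(1-\epsilon)h\sum_t\mathbb E\big[\Phi_1(\beta)+\tfrac12z_t(b_t-\beta^2)\big]-o(Th),\end{aligned}$$

where (a) uses (13) and Lemma 6.2; (b) uses (21) and $h\to0$. Apply (22) and let $\epsilon\to0$. □

### 6.3 Oblivious adversary in high dimension

The next lemma extracts the group targets of Section 1.1 from the minimizer in (4). Write $\Phi=\Phi_2(\beta)$.

**Lemma 6.4.** *There are a continuous function $\zeta:[-1,1]\to\mathbb R$ and a smooth function $m:[0,1]\to[0,1]$, with $m(1)=0$, such that*

$$\int_{-1}^1\zeta=0,\qquad\frac12\int_{-1}^1\zeta^2=\beta^2,\qquad\int_{-1}^{m(y)}\zeta=\Phi+\tfrac12m'(y)\quad\text{for all }y.$$

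*Proof.* Use the notation $r,s,\tau$ of Proposition 5.2, and put $w=(1+\tau^2)/2-\beta^2/r^2$. The objective in (4) tends to infinity as $r\to0$ or $r\to\infty$. It therefore has a minimizer with $u,v\ge0$ and $r>0$.

If $u=0$, exchanging $u$ and $v$ lowers the objective. So $u>0$, and stationarity in $u$ gives $w=\Phi(1-s^2)$. The derivative in $v$ has the sign of $w-(\Phi-r\tau)(1-\tau^2)$, which is negative if $v=0$. So $v>0$, and the two stationarity conditions are

$$w\cosh^2u=\Phi,\qquad w\cosh^2v=\Phi-r\tau.$$

Define $W(y)=w\cosh^2(u-ry)>0$ and $m(y)=2\int_y^1W$. Then

$$m(0)=w+\frac{\Phi s+(\Phi-r\tau)\tau}{r}=w+\frac{\beta^2}{r^2}+\frac{1+\tau^2}2-\tau^2=1.$$

Thus $m$ decreases from 1 to 0. Set $\zeta=r\tau$ on $[-1,0]$, and set $\zeta(m(y))=-r\tanh(u-ry)$. The two definitions agree at $0$.

The functions $\int_{-1}^{m(y)}\zeta$ and $\Phi-W(y)$ have the same derivative, and both equal $r\tau$ at $y=1$. This proves the third identity. Taking $y=0$ proves the first. Finally,

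$$\frac12\int_{-1}^1\zeta^2=\frac{r^2}2\left(\tau^2+2w\int_0^1\sinh^2(u-ry)\,dy\right)=\frac{r^2}2(\tau^2+1-2w)=\beta^2.\qquad\square$$

**Proposition 6.5.** *If $\log T=o(\log n)$, then $R^{ob}\ge(\Phi_2(\beta)-o(1))Th$.*

*Proof.* Fix $\epsilon\in(0,1)$. Divide $[-1,1]$ into $K$ equal intervals, on each of which $\zeta$ varies by at most $\epsilon$. Let $\zeta_j$ be $1-\epsilon$ times the average of $\zeta$ on interval $j$. Then

$$\sum_j\zeta_j=0,\qquad\frac1K\sum_j\zeta_j^2\le(1-\epsilon)^2\beta^2.$$

Draw independent uniform labels $C_t(i)\in\{1,\dots,K\}$, and define the i.i.d. losses

$$L_t(x)=\sum_{j=1}^K\left|\sum_{i:\,C_t(i)=j}x(i)-\frac{\mu+h\zeta_j}K\right|.$$

They are convex and 1-Lipschitz.

*The controller's loss.* Put $\mathcal L=\sum_t\mathbb EL_t(X_t)$. The labels on slot $t$ are independent of $X_t$, so Jensen's inequality gives

$$\mathbb EL_t(X_t)\ge\mathbb E\Big[\frac1K\sum_j|\mu-A_t+h\zeta_j|\Big].$$

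In particular, $\mathcal L\ge\Delta$. For any real $\delta$ and any $y\in[0,1]$,

$$\begin{aligned}\frac1K\sum_j|\delta+h\zeta_j|&\ge\frac12\int_{-1}^{m(y)}(\delta+h\zeta)-\frac12\int_{m(y)}^1(\delta+h\zeta)-O(\epsilon)h\\&=m(y)\delta+\tfrac h2m'(y)+h\Phi-O(\epsilon)h.\end{aligned}$$

Take $\delta=\mu-A_t$ and $y=y_{t-1}$, and apply (13). Since $\Delta\le\mathcal L$,

$$(1+O(h))\mathcal L\ge(\Phi-O(\epsilon)-o(1))Th.$$

*The comparator's loss.* By (6), Lemma 6.1 applies to $\xi_t(i)=h\zeta_{C_t(i)}/\mu$ with $\theta=(1-\epsilon)^2$. Define $x(i)=\mu Z_T(i)/n$. For each $t$ and $j$,

$$\sum_{i:\,C_t(i)=j}x(i)=\frac{\mu+h\zeta_j}K\,\bar Z',$$

where $\bar Z'$ is obtained from $\bar Z_T$ by replacing the factors on slot $t$ with $K\mathbf 1\{C_t(i)=j\}$.

The lemma gives $\mathbb EL_t(x)=O(n^{-\kappa})$ and $\mathbb E\big|\|x\|_1-\mu\big|=O(n^{-\kappa})$. Rescaling $x$ to have sum $\mu$ gives a feasible comparator with expected total loss $O(Tn^{-\kappa})=o(1)$. Let $\epsilon\to0$. □

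### 6.4 Oblivious adversary without a further condition on the dimension

**Proposition 6.6.** $R^{ob}\ge(\Phi_3(\beta)-o(1))Th$.

*Proof.* Fix $c\in[0,1)$ and put $\bar c=c/(1+c)$. Independently on each slot, use $L_t(x)=|\sum_ix(i)-\mu|$ with probability $\bar c$. Otherwise use $L_t(x)=-S_t^\top x$, with independent signs of mean $c$.

Since $(1-\bar c)c=\bar c$,

$$\mathbb EL_t(X_t)=\bar c\,\mathbb E\big[|A_t-\mu|-A_t\big]=2\bar c\,\mathbb E(\mu-A_t)_+-\bar c\mu.$$

Let $\Delta_+=\sum_t\mathbb E(\mu-A_t)_+$, and let $M(i)$ be the sum of $S_t(i)-c$ over the linear slots. Comparing with the best single subsystem gives

$$Regret(T)\ge2\bar c\,\Delta_++\mu\,\mathbb E\max_iM(i).$$

By (11), $\Delta\le2\Delta_+$. Thus (13) with $m(y)=1-y$ gives $\Delta_+\ge(1/2-o(1))Th$.

With probability $1-o(1)$, the number of linear slots is within $T^{2/3}$ of $T/(1+c)$. Condition on any such set of slots. For $\theta\in(0,1)$, apply Lemma 6.2 with $k_t=\beta\sqrt{\theta/(1-c)}$, taking $m_t=c$ on the linear slots and $m_t=1$ elsewhere. For every other set of slots, the conditional expectation of $\max_iM(i)$ is nonnegative. Hence

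$$\mu\,\mathbb E\max_iM(i)\ge\big(\beta\sqrt{\theta(1-c)}-o(1)\big)Th.$$

Let $\theta\to1$ and take the supremum over $c$. □

## 7 THE EXACT TRADE-OFF

Combining Sections 5 and 6 with (6) gives the main theorem.

**Theorem 7.1.** *Suppose the assumptions of Section 2.1 hold, so that $n\to\infty$, $T/\log n\to\infty$, and $B_{max}$ satisfies (2). Let $R_0=\mu\sqrt{2T\log n}$. Then:*

1. *$R^{ad}/R_0\to\Phi_1(\beta)/\beta$.*
2. *If $\log T=o(\log n)$, then $R^{ob}/R_0\to\Phi_2(\beta)/\beta$.*
3. *If $n\log T=o(\sqrt T)$, then $R^{ob}/R_0\to\Phi_3(\beta)/\beta$.*

*Without either extra condition, every limit point of $R^{ob}/R_0$ lies in $[\Phi_3(\beta)/\beta,\Phi_2(\beta)/\beta]$. For any fixed $\epsilon>0$, each upper bound is attained within $\epsilon$ by a controller that does not know the arrival distribution.*

**Corollary 7.2.** *Under the same assumptions on the arrivals, the losses, $n$, and $T$:*

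1. *For either adversary, regret $O(\sqrt{T\log n})$ is achievable if and only if $B_{max}=\Omega(\sqrt{T/\log n})$. No capacity gives regret below $(1-o(1))R_0$.*
2. *$\Phi_3(\beta)=\beta$ if and only if $\beta\ge2$, whereas $\Phi_1(\beta)\ge\Phi_2(\beta)>\beta$ for every $\beta$.*
3. *As $\beta\to\infty$, we have $\Phi_1(\beta)/\beta-1\sim\pi^2/(8\beta^2)$ and $\Phi_2(\beta)/\beta-1=e^{-(4/3+o(1))\beta}$.*

*Proof.* A larger battery can simulate a smaller one, so the minimax regret is nonincreasing in $B_{max}$. Sufficiency follows from the theorem. Necessity follows because $\Phi_3(\beta)/\beta\ge1/(2\beta)\to\infty$ as $\beta\to0$. The argument of Proposition 6.6 with $c=0$ does not use the battery, and it gives the lower bound $(1-o(1))R_0$.

The objective in (5) is concave, equals $\beta$ at $c=0$, and has derivative $1-\beta/2$ there. This proves the threshold. The inequality $\Phi_1\ge\Phi_2$ follows from $R^{ad}\ge R^{ob}$.

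With $k=\varphi\tan\varphi$, the objective in (3) is

$$\frac{\beta^2+\varphi^2}{2k}+\frac k2\ge\sqrt{\beta^2+\varphi^2}.$$

Choosing $k=\beta$ gives $\Phi_1\le\beta+\pi^2/(8\beta)$. At a minimizer, $k\ge\beta^2/(2\Phi_1)\to\infty$, so $\varphi\to\pi/2$. The displayed inequality then gives the matching lower bound.

By the arithmetic–geometric mean inequality, the objective in (4) divided by $\beta$ is at least

$$\varrho=\frac{\sqrt{(1+\tau)^2+(1-\tau)^2}}{s+\tau}>1,$$

with equality when $r=\beta\sqrt{2/(1+\tau^2)}$. The minimum is attained, so $\Phi_2>\beta$. For large $u$ and $v$,

$$\varrho-1=\Theta\big((1-s)+(1-\tau)^2\big)=\Theta(e^{-2u}+e^{-4v}).$$

Take $v=\beta/3$ and the value of $r$ that gives equality. Then $u\ge2\beta/3$, and $\Phi_2/\beta-1=O(e^{-4\beta/3})$. At a minimizer, this forces $s,\tau\to1$ and $r/\beta\to1$. The matching lower bound follows from $\min\{2u,4v\}\le4r/3$. □

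## 8 CONCLUSION

This paper finds the leading constant of the minimax regret for online convex optimization with i.i.d. energy harvesting, as $n$ and $T/\log n$ grow. The relevant battery scale is $\sqrt{T/\log n}$. Against an oblivious adversary with $n\log T=o(\sqrt T)$, a capacity of $(\sigma^2/\mu)\sqrt{2T/\log n}$ makes harvested energy as good as a steady supply to leading order, and no smaller constant does. Against an adaptive adversary, or in superpolynomial dimension, every fixed multiple of this capacity leaves a positive excess.

Three questions remain open. The oblivious constant is not determined between the two dimension ranges. We do not have an efficient version of Rule II. Finally, the lower bounds on the battery use nonsmooth losses, so smaller loss classes may allow smaller batteries.
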